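# Learning Multithreshold Functions When Most Labels Are Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

A *multithreshold function* divides $\mathbb{R}^n$ by parallel hyperplanes and gives each region a label. We study learning from examples whose labels agree with such a function with probability at least $\alpha$ at every point, and are otherwise arbitrary. Here $\alpha$ may be far below $1/2$. Suppose that the points have $b$-bit integer coordinates, that there are $q$ labels, and that no label is given to more than $c$ regions. We present an algorithm which, for any distribution of the points, finds a hypothesis that predicts the observed label with probability at least $\alpha-\epsilon$. Its running time is $\exp(O(c^2\alpha^{-3}\log^4(nbqc/\epsilon)))$, which is quasi-polynomial for fixed $\alpha$ and $c$. No margin is assumed, and the order of the labels need not be known. The hypothesis is not in general a multithreshold function. We also show that, for every fixed $\alpha<1/2$ and $\epsilon=1/n$, statistical query algorithms have complexity $n^{\Omega(\log n)}$, even when $c=1$ and the order of the labels is known.

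## 1 Introduction

Anthony [2] studied two classes of functions defined by parallel hyperplanes. In the first, the regions are labelled $0,1,\ldots,k$ in order. These functions are discretized neurons, and they can be learned from correctly labelled data by linear programming or by the incremental procedure of Obradović and Parberry [21]. In the second, the labels alternate between $0$ and $1$. As Anthony observed, the same methods do not carry over, because a label no longer says on which side of each hyperplane a point lies.

Heavy noise causes the same difficulty in the first class. If a label is correct with probability only $\alpha\le1/2$, then even the majority of labels at a point need not indicate the correct side of a hyperplane. Indeed, for odd $k$, replacing each label by a random one of the same parity leaves it correct with probability $2/(k+1)$, and turns the first problem into the second.

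We show that learning is nevertheless possible for every $\alpha>0$. Our main result, Theorem 4.1, attains accuracy $\alpha-\epsilon$ under any distribution on integer points of bounded bit length. It takes quasi-polynomial time whenever $\alpha$, and the number of regions that may share a label, are fixed. For example, 99% of the labels may be adversarial, there may be polynomially many hyperplanes, and points may lie exponentially close to them. One consequence is a distribution-free algorithm for a neuron with an unknown piecewise monotone activation, when most responses are outliers.

The proof rests on a fact about polynomials (Section 3). After outliers are removed, any distribution can be reweighted by a polynomial of low degree so that almost all of its mass lies in one region of a small family of parallel hyperplanes. The degree does not depend on how close the points are to the hyperplanes. Section 4 turns this fact into an incremental learning procedure. Section 5 gives lower bounds and some open questions.

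## 2 Multithreshold functions and unreliable labels

### 2.1 Definitions

Write $[k]=\{0,1,\ldots,k\}$. Given $w\in\mathbb{R}^n$ and $\theta_1\le\cdots\le\theta_k$, let $f(x)$ be the number of indices $l$ with $\langle w,x\rangle\ge\theta_l$. Following [2], we call $f$ a *$k$-MTF*.

Let $Y$ be a set of $q$ labels. A *multithreshold function* is a composition $t=o\circ f$, where $f$ is a $k$-MTF and $o:[k]\to Y$ is any map. These are the multiple-valued multiple-threshold perceptrons of Ngom *et al.* [20]. We say that $t$ has *multiplicity at most $c$* if $o$ takes no value more than $c$ times, in which case $k+1\le cq$. A $k$-MTF has multiplicity $1$, however its labels are permuted. The alternating functions of [2] have multiplicity $\lceil(k+1)/2\rceil$. The learner is not told $w$, the thresholds, or $o$.

The domain is $X=\{x\in\mathbb{Z}^n:|x_i|\le2^b\text{ for all }i\}$. Since $X$ is finite, we may assume that none of its points lies on a hyperplane of $t$. A distribution on $X\times Y$ is *$\alpha$-reliable for $t$* if
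$$\mathrm{Prob}(y=t(x)\mid x)\ge\alpha$$
for every $x$ of positive probability. The wrong labels may depend on $x$ in any way. The learner receives independent examples $(x,y)$ and seeks $h:X\to Y$ with large *accuracy* $\mathrm{acc}(h)=\mathrm{Prob}(h(x)=y)$.

When $\alpha\ge1/q$, no accuracy above $\alpha$ can be promised: the label might be correct with probability exactly $\alpha$, and otherwise uniform on the other labels. When $\alpha\le1/2$, the distribution need not determine $t$. Accuracy $\alpha-\epsilon$ is therefore the natural goal.

### 2.2 Earlier work

For two labels and $\alpha>1/2$, this model is Massart noise of rate $1-\alpha$. Diakonikolas, Gouleakis and Tzamos [9] attained accuracy $\alpha-\epsilon$ for a single hyperplane in polynomial time, and Chen *et al.* [8] did so with a halfspace as hypothesis. Diakonikolas, Park and Tzamos [12] treated linear and rectified linear responses, again with $\alpha>1/2$. All these arguments use the fact that correct labels outweigh incorrect ones.

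With more labels, Garg and Manwani [14] studied label noise in ordinal regression. Diakonikolas *et al.* [11] proved statistical query lower bounds for general multiclass linear classifiers under random noise. A minority of correct responses is allowed in list-decodable linear regression [16], but under anti-concentration assumptions on the distribution. We know of no published distribution-free algorithm that runs in quasi-polynomial time for our problem with $1/3<\alpha<1/2$, even for $2$-MTFs with three labels.

Approximating the target pointwise will not give such an algorithm. Sherstov [22] showed that some halfspaces on the Boolean cube require degree $\Omega(n)$, even for approximation by rational functions.

## 3 Concentrating a distribution in one region

### 3.1 Using polynomial weights

The following lemma is the main step. Its hypothesis involves a single ratio, and says nothing about the distances between thresholds and points.

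**Lemma 3.1** *Let $Z$ be a real random variable with finite support, and let $\theta_1<\cdots<\theta_M$ lie outside the support, where $M\ge1$. Put $Q(z)=\prod_{l}(z-\theta_l)^2$. Suppose that $\max Q(Z)\le K\,\mathbb{E}\,Q(Z)$, where $K\ge2$. Then, for $0<\epsilon<1$, there are a nonnegative polynomial $g$ of degree*
$$O\big(M\log K\,\log(2M/\epsilon)\big)$$
*and a component $I$ of $\mathbb{R}\setminus\{\theta_1,\ldots,\theta_M\}$ such that $\mathbb{E}\,g(Z)>0$ and*
$$\mathbb{E}\big[g(Z)\mathbf 1\{Z\notin I\}\big]\le\epsilon\,\mathbb{E}\,g(Z).$$

The proof first makes $Q(Z)$ nearly constant by weighting with one of its powers. This is the scalar reweighting idea of Barak, Kothari and Steurer [4]. It leaves the mass near as many as $2M$ points, possibly at very different scales. The second part of the proof selects one of the regions containing them.

**Proof:** Let $\gamma=1.001$, and fix an integer $C$ with $\gamma^{8-C}\le200^{-2}$. Put $\ell=\lceil\log_{16}(12M/\epsilon)\rceil$ and $H=C\ell$. For $i\ge0$, define
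$$m_i=\mathbb{E}\,Q(Z)^{iH},\qquad \rho_i=(m_{i+1}/m_i)^{1/H}.$$
We have $\rho_0\ge\mathbb{E}\,Q(Z)$ and $\rho_i\le\max Q(Z)$ for all $i$. Hence $\rho_i\le\gamma\rho_{i-1}$ for some $i$ with $1\le i\le1+\ln K/\ln\gamma$. Fix this $i$.

Let $\tilde{\mathbb{E}}$ denote expectation after weighting the distribution of $Z$ by $Q^{iH}/m_i$, and let $U=\gamma^3Q/\rho_i$. Then
$$\tilde{\mathbb{E}}\,U^H=\gamma^{3H},\qquad \tilde{\mathbb{E}}\,U^{-H}=\gamma^{-3H}(\rho_i/\rho_{i-1})^H\le\gamma^{-2H}.$$
By Markov's inequality, each of the events $U<\gamma$ and $U>\gamma^4$ has weighted probability at most $\gamma^{-H}$. So the event
$$\gamma\le U\le\gamma^4 \tag{1}$$
has weighted probability at least $1/2$.

On this event, $|U-1|\le1/200$. When $U<\gamma$ we have $|U-1|\le1$. When $U>\gamma^4$ we have $(U-1)^{2\ell}\le\gamma^{4(2\ell-H)}U^H$. Therefore
$$\tilde{\mathbb{E}}(U-1)^{2\ell}\le200^{-2\ell}+\gamma^{-H}+\gamma^{8\ell-H}\le3\cdot200^{-2\ell}. \tag{2}$$

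Let $\Delta(z)$ be the distance from $z$ to the nearest threshold. The equation $U(\zeta)=1$ has at most $2M$ real roots, none of which is a threshold. For each such root, let $I_\zeta$ be the component containing it, and define the polynomial
$$L_\zeta(z)=\Delta(\zeta)\,\frac{U(z)-1}{z-\zeta}.$$
If $z\notin I_\zeta$, then $|z-\zeta|\ge\Delta(\zeta)$. Thus
$$|L_\zeta(z)|\le|U(z)-1|\qquad(z\notin I_\zeta). \tag{3}$$

We claim that, at every $z$ satisfying (1), some root has $|L_\zeta(z)|\ge1/50$. Write $\Delta=\Delta(z)$ and $\kappa=\sqrt{1-1/U(z)}$, so that $0<\kappa\le\sqrt{U(z)-1}<1/10$. Then
$$U(z+\kappa\Delta)\,U(z-\kappa\Delta)=U(z)^2\prod_l\left(1-\frac{\kappa^2\Delta^2}{(z-\theta_l)^2}\right)^2\le U(z)^2(1-\kappa^2)^2=1.$$
Here we kept the factor belonging to the nearest threshold and bounded the others by $1$. So $U\le1$ at one of the points $z\pm\kappa\Delta$, whereas $U(z)>1$. It follows that there is a root $\zeta$ with $0<|z-\zeta|\le\kappa\Delta$. This root has $\Delta(\zeta)\ge(1-\kappa)\Delta$, and hence
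$$|L_\zeta(z)|\ge\frac{1-\kappa}{\kappa}\,(U(z)-1)\ge0.9\sqrt{U(z)-1}\ge0.9\sqrt{0.001}>\frac1{50}.$$

The claim gives $\sum_\zeta\tilde{\mathbb{E}}\,L_\zeta^{2\ell}\ge50^{-2\ell}/2$. So some root has $\tilde{\mathbb{E}}\,L_\zeta^{2\ell}\ge50^{-2\ell}/(4M)$. For this root, (2) and (3) give
$$\frac{\tilde{\mathbb{E}}\big[L_\zeta^{2\ell}\,\mathbf 1\{Z\notin I_\zeta\}\big]}{\tilde{\mathbb{E}}\,L_\zeta^{2\ell}}\le12M\cdot16^{-\ell}\le\epsilon.$$
Take $I=I_\zeta$ and $g=Q^{iH}L_\zeta^{2\ell}$, which has degree at most $2M(iH+2\ell)$. $\square$

### 3.2 Removing outliers

The learner does not know $Q$, so it must secure the hypothesis of Lemma 3.1 for all polynomials of the relevant degree. We use outlier removal, due to Blum *et al.* [5] and Dunagan and Vempala [13], and prove the form that we need.

**Lemma 3.2** *Let $d\ge1$, $N=\binom{n+d}{d}$ and $\xi,\delta_0\in(0,1/2]$. There are a computable number $K\ge2$ and an algorithm with the following property. Given independent points from any distribution $P$ on $X$, the algorithm finds a set $S\subseteq X$ and a list of polynomials $u_j$ with rational coefficients such that, with probability at least $1-\delta_0$:*

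*(i) $P(S)\ge1-\xi$, and every $|u_j|$ is at most $1$ on $S$;*

*(ii) every real polynomial $F$ of degree at most $d$ agrees on $S$ with a combination $\sum_j\mu_ju_j$ in which $\sum_j|\mu_j|\le K\,\mathbb{E}_P[|F|\mathbf 1_S]$.*

*The number $K$, the running time, and the time to test membership of $S$ are polynomial in $N$, $b$, $1/\xi$ and $\log(1/\delta_0)$.*

In particular, $\max_S|F|\le K\,\mathbb{E}_P[|F|\mathbf 1_S]$ for every such $F$.

**Proof:** Let $v(x)\in\mathbb{Z}^N$ be the vector of monomials of degree at most $d$. Draw $m\ge4N/\xi$ points, with $m$ to be chosen below, and put
$$A=\ln(mN4^{bd}),\qquad\beta=4N^2A/\xi.$$
Let $T$ be the multiset of points drawn. Let $G=\sum_{x\in T}v(x)v(x)^T$, with pseudoinverse $G^+$. While some $x\in T$ has $v(x)^TG^+v(x)>\beta/m$, delete one copy of it and recompute $G$.

The quantity $v(x)^TG^+v(x)$ is at most $1$ for $x\in T$. If it equals $1$, deleting $x$ lowers the rank of $G$. Otherwise, the deletion preserves the rank and multiplies the product of the nonzero eigenvalues by $1-v(x)^TG^+v(x)\le e^{-\beta/m}$. This product is a positive integer, being a sum of principal minors, and it is at most $e^{NA}$. The number of deletions is therefore at most
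$$N(1+mNA/\beta)\le\xi m/2.$$

For the final $G$, and the surviving points $x_j$, define
$$S=\{x\in X:v(x)\in\mathrm{range}(G),\ v(x)^TG^+v(x)\le\beta/m\},\qquad u_j(x)=\frac m\beta\,v(x_j)^TG^+v(x).$$
All survivors lie in $S$, and $|u_j|\le1$ on $S$ by the Cauchy–Schwarz inequality. For $x\in S$ we have $v(x)=GG^+v(x)$, and so
$$F(x)=\frac\beta m\sum_jF(x_j)\,u_j(x).$$
Let $E$ be the mean of $|F|\mathbf 1_S$ over all $m$ points drawn. The absolute values of the coefficients above sum to at most $\beta E$. In particular, $\max_S|F|\le\beta E$.

The set $S$, and each set $S\cap\{|F|>\tau\}$ with $\tau\ge0$, is defined by at most three quadratic inequalities in $v(x)$. Sets of this kind form a class of VC-dimension $O(N^2)$. By uniform convergence [3], with probability at least $1-\delta_0$, all their empirical frequencies are within $1/(2\beta)$ of their probabilities, provided that $m\ge C'\beta^2(N^2+\log(1/\delta_0))$ for an absolute constant $C'$. Since $\beta$ grows only logarithmically with $m$, a polynomially bounded $m$ suffices.

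It follows that $P(S)\ge1-\xi/2-1/(2\beta)\ge1-\xi$. Also, integrating over $0\le\tau\le\beta E$ gives $E\le\mathbb{E}_P[|F|\mathbf 1_S]+E/2$. Hence (ii) holds with $K=2\beta$. $\square$

## 4 Learning from unreliable labels

### 4.1 An incremental procedure

The procedure maintains a *forecast* $p$, which assigns to each $x$ a probability vector $(p_a(x))_{a\in Y}$. Its *current hypothesis* $h(x)$ is the first label maximizing $p_a(x)$. For $B\subseteq Y$, write $p_B=\sum_{a\in B}p_a$.

Let $e_a$ be the unit vector of label $a$. A *test* is a function $\phi:X\to\mathbb{R}^Y$ with $\|\phi(x)\|\le1$ for all $x$, and its *gain* is
$$\mathbb{E}\langle\phi(x),\,e_y-p(x)\rangle.$$
A test with positive gain gives a direction in which to improve the forecast. Updates of this kind are standard [15, 23], and polynomial weights were used to expose errors under distributional assumptions in [10]. Our task is to construct a list of tests that contains a useful one whenever $h$ is inaccurate.

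Let $0<\epsilon<\alpha\le1$, let $\delta$ be the permitted failure probability, and put
$$s=n+b+q+c+1/\epsilon+\log_2(1/\delta).$$
We enlarge $s$, if necessary, to exceed a suitable absolute constant. Set $\delta_0=2^{-s^6}$ and $M=\lceil16c/\alpha\rceil$. Define, in this order:

- $K_1$, the number in Lemma 3.2 for degree $2M$ and $\xi=1/2$;
- $D$, the degree bound in Lemma 3.1 for parameters $M$, $2K_1$ and $\epsilon/4$;
- $K_2$, the number in Lemma 3.2 for degree $D$ and $\xi=1/(2K_1)$.

Finally, put
$$r=\left\lceil\frac{32}{\alpha}\ln\frac{64c^2q^2K_2}{\epsilon}\right\rceil,\qquad\pi=\frac{\epsilon}{16q^r},\qquad\lambda=\frac{\pi\epsilon}{32qK_2}.$$

Applying Lemma 3.1 to all the target's hyperplanes would be too expensive. We shall instead work in cells on which only $M$ of them matter. The cells must be defined without knowing the order of the labels.

Call $x$ *weak* if $p_a(x)<\alpha-\epsilon/2$ for every $a$. For each $x$, form by a fixed rule a list of $2q$ labels in which every $a$ occurs at least $qp_a(x)$ times. This is possible because $\sum_a\lceil qp_a(x)\rceil\le2q$. For $\iota\in\{1,\ldots,2q\}^r$ and $\sigma\in Y^r$, the *cell* $C(\iota,\sigma)$ consists of the weak points whose list has $\sigma_i$ in position $\iota_i$ for every $i$. For fixed $\iota$, these cells partition the weak points.

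Each estimate below uses fresh examples. Conditional distributions are sampled by rejection.

**Algorithm L: Incremental learning from unreliable labels.**

```
Input:   n, b, Y, c, α, ε, δ, and a source of examples.
Output:  A hypothesis h.

let p(x) be uniform on Y, for all x
repeat
    let h be the current hypothesis
    estimate acc(h) to within ε/16
    if the estimate is at least α − 15ε/16 then return h
    start a list of tests with φ(x) = −e_{h(x)}
    for each cell C do
        estimate Prob(x ∈ C) to within π/4
        if the estimate is at least 3π/4 then
            apply Lemma 3.2 to x conditioned on C,
                with degree 2M and ξ = 1/2, obtaining S1
            apply Lemma 3.2 to x conditioned on C ∩ S1,
                with degree D and ξ = 1/(2 K1), obtaining S2 and the u_j
            for all j and all labels a, add the two tests
                φ(x) = ± 1{x ∈ C ∩ S1 ∩ S2} u_j(x) e_a
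    estimate the gain of every test to within λ/4
    let φ be a test with the largest estimate
    replace p(x) by the probability vector nearest to p(x) + (λ/2) φ(x)
end
```

The forecast is stored as its sequence of updates, and is evaluated at a point by replaying them.

**Theorem 4.1** *Suppose that the examples come from a distribution on $X\times Y$ that is $\alpha$-reliable for some multithreshold function of multiplicity at most $c$. With probability at least $1-\delta$, Algorithm L returns a hypothesis $h$ with $\mathrm{acc}(h)\ge\alpha-\epsilon$, and its running time, its number of examples and the time to evaluate $h$ are all at most*
$$\exp\big(O(c^2\alpha^{-3}\log^4s)\big).$$
*The implied constant is absolute.*

**Proof:** Assume for now that all estimates and all applications of Lemma 3.2 succeed. A returned hypothesis then has accuracy at least $\alpha-\epsilon$. In a round that does not return, we have $\mathrm{acc}(h)<\alpha-7\epsilon/8$. We show that in such a round some listed test has gain at least $\lambda$.

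Let $W$ be the set of weak points, and let $P$ be the distribution of $x$. If $P(W)<\epsilon/8$, the first test has gain
$$\mathbb{E}\,p_{h(x)}(x)-\mathrm{acc}(h)\ge(\alpha-\epsilon/2)(1-\epsilon/8)-(\alpha-7\epsilon/8)\ge\epsilon/4\ge\lambda.$$
So suppose that $P(W)\ge\epsilon/8$. Write the target as $t=o\circ f$, and put $z(x)=\langle w,x\rangle$, where $w$ is its weight vector.

*Choosing a cell.* Say that $\iota$ *misleads at $x$* if, for some interval $J\subseteq[k]$, we have $p_{o(J)}(x)\ge\alpha/2$, but at most $r\alpha/8$ of the $r$ labels selected by $\iota$ from the list of $x$ belong to $o(J)$.

Fix $x$ and an interval $J$ with $p_{o(J)}(x)\ge\alpha/2$. For uniformly random $\iota$, the selected labels lie in $o(J)$ independently, each with probability at least $\alpha/4$. By the Chernoff bound, at most $r\alpha/8$ of them do so with probability at most $e^{-r\alpha/32}$. There are at most $(cq)^2$ intervals. Thus $\iota$ misleads at $x$ with probability at most
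$$\vartheta=(cq)^2e^{-r\alpha/32}\le\frac{\epsilon}{64K_2}.$$

By averaging, we can fix $\iota$ so that the weak points at which it misleads have probability at most $\vartheta P(W)$. Call these points *bad*. Among the cells $C(\iota,\sigma)$, those in which the bad points have conditional probability above $2\vartheta$ have total probability at most $P(W)/2$. Hence some cell $C=C(\iota,\sigma)$ satisfies
$$P(C)\ge\frac{P(W)}{2q^r}\ge\pi,\qquad P(\text{bad}\mid C)\le2\vartheta.$$

The algorithm processes this cell. Let $S=C\cap S_1\cap S_2$, and let $\mathbb{E}_S$ denote expectation conditional on $x\in S$. By Lemma 3.2(i), $P(S\mid C)\ge1/4$. Therefore
$$P(S)\ge\pi/4,\qquad P(\text{bad}\mid S)\le8\vartheta\le\frac{\epsilon}{8K_2}. \tag{4}$$

*Choosing $M$ hyperplanes.* Give $j\in[k]$ a weight equal to the number of occurrences of $o(j)$ in $\sigma$. The total weight is at most $cr$. Scan $[k]$ in increasing order, and mark $j$ whenever the weight accumulated since the last mark, including that of $j$, exceeds $r\alpha/8$. There are fewer than $8c/\alpha$ marks.

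Divide $[k]$ into *blocks*: the marked singletons and the maximal unmarked intervals. There are at most $M$ boundaries between blocks, and each unmarked block has weight at most $r\alpha/8$. We claim that
$$p_{o(J)}(x)<\alpha-\epsilon/2\quad\text{for every block $J$ and every $x\in C$ that is not bad.} \tag{5}$$
For a marked singleton, this holds because $x$ is weak. For an unmarked block, at most $r\alpha/8$ entries of $\sigma$ lie in $o(J)$. As $x$ is not bad, it follows that $p_{o(J)}(x)<\alpha/2<\alpha-\epsilon/2$.

Keep the thresholds of $f$ that separate consecutive blocks. Discard repetitions, and add arbitrary values outside $z(X)$ until there are exactly $M$. When $z(x)$ is confined to one of the resulting intervals, $f(x)$ is confined to one block. Let $Q$ be the polynomial of Lemma 3.1 for these thresholds.

*Finding a test.* The polynomial $Q(z(x))$ has degree at most $2M$ in $x$. Let $Q^*$ be its maximum on $S_1$. By the first application of Lemma 3.2, its mean conditional on $C\cap S_1$ is at least $Q^*/K_1$. Points outside $S_2$ contribute at most $Q^*/(2K_1)$ to this mean. Consequently
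$$\max_{x\in S}Q(z(x))\le Q^*\le2K_1\,\mathbb{E}_S\,Q(z(x)).$$

Apply Lemma 3.1 to $z(x)$ conditioned on $S$, and regard the resulting weight $g$ as a polynomial in $x$. It is nonnegative and has degree at most $D$. Scale it so that $\mathbb{E}_S\,g=1$. There is a block $J$ with
$$\mathbb{E}_S\big[g\,\mathbf 1\{f(x)\in J\}\big]\ge1-\epsilon/4.$$
By the second application of Lemma 3.2, we have $g=\sum_j\mu_ju_j$ on $S$, with $\sum_j|\mu_j|\le K_2$. In particular, $g\le K_2$ on $S$.

Put $B=o(J)$. Whenever $f(x)\in J$, the correct label lies in $B$. So reliability gives
$$\mathbb{E}_S\big[g\,\mathbf 1\{y\in B\}\big]\ge\alpha(1-\epsilon/4)\ge\alpha-\epsilon/4.$$
On the other hand, (4) and (5) give
$$\mathbb{E}_S[g\,p_B]\le\alpha-\epsilon/2+K_2\,P(\text{bad}\mid S)\le\alpha-3\epsilon/8.$$
Subtracting,
$$\sum_j\sum_{a\in B}\mu_j\,\mathbb{E}_S\big[u_j(x)\,(\mathbf 1\{y=a\}-p_a(x))\big]\ge\epsilon/8.$$
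One of these expectations therefore has absolute value at least $\epsilon/(8qK_2)$. Since $P(S)\ge\pi/4$, one of the two corresponding tests has gain at least $\lambda$, as required.

*Counting the updates.* The test chosen by the algorithm has gain at least $\lambda/2$. Let $\Phi=\mathbb{E}\|e_y-p(x)\|^2$, which lies in $[0,2]$. Projection onto the set of probability vectors cannot increase the distance to $e_y$. So an update changes $\Phi$ by at most
$$-2\cdot\frac\lambda2\cdot\frac\lambda2+\frac{\lambda^2}4=-\frac{\lambda^2}4.$$
There are therefore at most $8/\lambda^2$ updates.

*The cost.* We have $M=O(c/\alpha)=O(s^2)$ and $\binom{n+d}{d}\le(n+1)^d$. Hence
$$\log K_1=O(M\log s),\qquad D=O(M^2\log^2s),\qquad\log K_2=O(M^2\log^3s),$$
and $r=O(\alpha^{-1}M^2\log^3s)$. There are $(2q^2)^r$ cells in each round. Their number, the quantities $1/\pi$ and $1/\lambda$, and the cost of each application of Lemma 3.2 are all at most
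$$s^{O(r)}=\exp\big(O(c^2\alpha^{-3}\log^4s)\big).$$

The computations can be done in exact rational arithmetic. An update multiplies a common denominator of the entries of $p(x)$ by the denominator of $\lambda\phi(x)/2$ and, through the projection, by an integer at most $q$. Earlier forecasts enter $\phi$ only through a choice of label or a membership test. Bit lengths thus grow additively with the number of rounds, and replaying the updates at a point takes time $s^{O(r)}$.

Finally, allow each estimate, each application of Lemma 3.2 and each batch of rejection sampling to fail with probability $\delta_0$. This costs only a factor polynomial in $s$. There are $\exp(O(s^5\log^4s))$ such steps in the first $8/\lambda^2+1$ rounds. The probability that any of them fails is therefore at most $2^{-s}\le\delta$. $\square$

### 4.2 Rewards and real-valued neurons

The theorem extends to problems in which several answers can earn credit. Suppose that an example is a pair $(x,R)$, where $R\in[0,1]^Y$ has $b$-bit entries and $R_a$ is the reward for answering $a$.

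**Corollary 4.2** *Suppose that $\sum_aR_a\le\omega$ always, for a known $\omega\in[1,q]$. Suppose also that some multithreshold function $t$ of multiplicity at most $c$ has $\mathbb{E}[R_{t(x)}\mid x]\ge\alpha$ at every point of positive probability. Then, with probability at least $1-\delta$, a hypothesis with $\mathbb{E}\,R_{h(x)}\ge\alpha-\epsilon$ can be found in time $\exp(O(c^2(\omega/\alpha)^3\log^4s))$.*

**Proof:** Add $\lceil2\omega/\epsilon\rceil$ new labels. Given $(x,R)$, let $y=a$ with probability $R_a/\omega$ for each $a\in Y$, and otherwise let $y$ be a uniformly random new label. This distribution is $(\alpha/\omega)$-reliable for $t$. Apply Theorem 4.1 with $\epsilon/(2\omega)$ in place of $\epsilon$. Predictions of new labels contribute at most $\epsilon/(2\omega)$ to the accuracy. Replacing them by any label in $Y$ gives $\mathbb{E}\,R_{h(x)}/\omega\ge(\alpha-\epsilon)/\omega$. $\square$

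**Corollary 4.3** *Let $\psi:\mathbb{R}\to[0,1]$ be an unknown function that is monotone on each of $c$ intervals partitioning $\mathbb{R}$. Let $\tau\ge0$ and $0<\rho\le1$ be given. Suppose that examples $(x,y)\in X\times[0,1]$ satisfy, for some unknown $w$,*
$$\mathrm{Prob}\big(|y-\psi(\langle w,x\rangle)|\le\tau\mid x\big)\ge\alpha$$
*at every point of positive probability. Then, with probability at least $1-\delta$, one can find $h$ with*
$$\mathrm{Prob}\big(|y-h(x)|\le\tau+\rho\big)\ge\alpha-\epsilon$$
*in time $\exp(O(c^2(1+\tau/\rho)^3\alpha^{-3}\log^4s))$, where $s$ is defined with $q=\lfloor1/\rho\rfloor+1$.*

**Proof:** Let $Y$ consist of the multiples of $\rho$ in $[0,1]$, and let $t(x)$ be $\psi(\langle w,x\rangle)$ rounded down to such a multiple. On $X$, this is a multithreshold function of multiplicity at most $c$. Put $R_a=\mathbf 1\{|y-a|\le\tau+\rho\}$. Then $\mathbb{E}[R_{t(x)}\mid x]\ge\alpha$ and $\sum_aR_a\le\min\{q,\,2\tau/\rho+3\}$, so Corollary 4.2 applies. $\square$

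No continuity of $\psi$, and no bound on $w$, is needed here.

## 5 Limits on learning

### 5.1 Statistical queries

A *statistical query* algorithm [17] chooses functions $\phi:X\times Y\to[-1,1]$ and is told their expectations to within a tolerance $\tau$. Algorithm L uses labels only in this way. It also uses unlabelled points, but in the following theorem these are uniformly distributed and carry no information. The last part of the proof is the usual Fourier argument of Blum *et al.* [6].

**Theorem 5.1** *Let $0<\alpha<1/2$, $k\ge2/\alpha$ and $M=\max\{2,\lfloor1/(2\alpha)\rfloor\}$. Let $\ell$ be a positive integer with $m=M\ell-1\le n$, and put $\Lambda=(81\sqrt M)^\ell$. Suppose that*
$$0<\tau\le\epsilon\le\frac{\alpha(1-2\alpha)}{6\Lambda}.$$
*Consider an algorithm that makes at most $T$ queries of tolerance $\tau$. Suppose that it attains accuracy $\alpha-\epsilon$ with probability at least $1/2$ whenever $x$ is uniform on $\{0,1\}^n$ and the labels in $[k]$ are $\alpha$-reliable for a $k$-MTF. Then*
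$$\frac{T+1}{\tau^2}\ge\frac12\left(\frac nm\right)^{m/4}.$$

**Proof:** Define the polynomials
$$A(v)=\sum_{i<\ell}(-2)^i\binom vi,\qquad G(v)=\left(1-\frac{v^2}{m^2}\right)^{\lfloor m/8\rfloor}.$$
For $0\le j<M$ and $z\in[m]$, put $v=z-j\ell$ and
$$u_j(z)=e^\ell(-1)^vA(v)G(v).$$
If $0\le v<\ell$, then $A(v)=(-1)^v$. In this range $v\le m/2$, so $G(v)\ge e^{-v^2/(4m)}\ge e^{-\ell}$. Thus
$$u_j(z)\ge1\quad\text{when }\lfloor z/\ell\rfloor=j. \tag{6}$$

For any $z\in[m]$, we have $|v|\le m$. Writing $\xi=|v|/\ell$,
$$|A(v)|\le2^\ell\binom{|v|+\ell}{\ell}\le\big(2e(1+\xi)\big)^\ell,\qquad0\le G(v)\le e^{1-\ell\xi^2/(8M)}.$$
Since $(1+\xi)e^{-\xi^2/(8M)}\le2\sqrt M$ for $M\ge2$, we obtain $|u_j|\le e\,(4e^2\sqrt M)^\ell\le\Lambda$.

For a set $S$ of $m$ coordinates, let $z_S(x)=\sum_{i\in S}x_i$. The polynomial $AG$ has degree at most $\ell-1+m/4\le3m/4$. Multiplication by $(-1)^{z_S}$ exchanges the Fourier coefficients of complementary subsets of $S$. So the Fourier expansion of $u_j(z_S(x))$ involves only subsets of $S$ of size at least $m/4$.

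Define $\mathcal D_S$ by taking $x$ uniform and setting
$$\mathrm{Prob}(y=j\mid x)=\alpha-3\epsilon+3\epsilon\,u_j(z_S(x))\qquad(0\le j<M).$$
The other labels share the remaining probability equally. The displayed numbers are at least $\alpha-6\epsilon\Lambda\ge0$. Their sum is at most $M\alpha(1+(1-2\alpha)/2)$, which is at most $1$ because either $M=2$ or $M\alpha\le1/2$. By (6), $\mathcal D_S$ is $\alpha$-reliable for $\lfloor z_S/\ell\rfloor$. On the cube, this function is the $k$-MTF with thresholds $\ell,2\ell,\ldots,k\ell$.

Let $\mathcal D_0$ be obtained by replacing every $u_j$ by zero. Under $\mathcal D_0$ the label is independent of $x$. No label has probability above $\alpha-3\epsilon$, since $(k+1)(\alpha-3\epsilon)\ge1$.

Fix a query $\phi$. Let $\phi_j(x)$ be $\phi(x,j)$ minus the average of $\phi(x,a)$ over $a\ge M$, so that $|\phi_j|\le2$. Then
$$\mathbb{E}_{\mathcal D_S}\phi-\mathbb{E}_{\mathcal D_0}\phi=3\epsilon\sum_{j<M}\mathbb{E}\big[\phi_j(x)\,u_j(z_S(x))\big]. \tag{7}$$
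By the Cauchy–Schwarz inequality, the square of the $j$th expectation is at most
$$\Lambda^2\sum_{V\subseteq S,\ |V|\ge m/4}\hat\phi_j(V)^2.$$
A uniformly random $S$ contains $V$ with probability at most $(m/n)^{|V|}$. By Parseval's identity, the last expression therefore has mean at most $4\Lambda^2(m/n)^{m/4}$. As $6\epsilon M\Lambda\le1$, the mean square of (7) is at most $(m/n)^{m/4}$. So (7) exceeds $\tau$ in absolute value with probability at most $(m/n)^{m/4}/\tau^2$.

Run the algorithm with exact answers from $\mathcal D_0$, and append the query $\mathbf 1\{h(x)=y\}$ for its output $h$. Except with probability at most $(T+1)(m/n)^{m/4}/\tau^2$, all these answers are valid for $\mathcal D_S$. In that case $h$ has accuracy at most $\alpha-3\epsilon+\tau<\alpha-\epsilon$ under $\mathcal D_S$. Hence $(T+1)(m/n)^{m/4}/\tau^2\ge1/2$. $\square$

For fixed $\alpha<1/2$ and $\epsilon=1/n$, we may take $\ell=\Theta(\log n)$, and the bound is $n^{\Omega(\log n)}$. For $n^{-1/2}\le\alpha\le1/4$, taking $\ell=1$ gives $n^{\Omega(1/\alpha)}$ with $\epsilon$ of order $\alpha^{3/2}$. Thus, for statistical query algorithms, the quasi-polynomial bound of Theorem 4.1 cannot be made polynomial, and its exponent must grow as a power of $1/\alpha$. We have not determined the best powers.

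### 5.2 The form of the hypothesis

Algorithm L does not return a function of the same form as the target. For $\alpha=1/2$, doing so would require separating points by two parallel hyperplanes. The complexity of that problem was raised in [2], and its hardness was studied in [18]. The following short reduction is in the style of Blum and Rivest [7].

**Proposition 5.2** *Suppose that a randomized algorithm, given examples with $b=2$ and labels in $[2]$ that are $1/2$-reliable for a $2$-MTF, returns a $2$-MTF of accuracy at least $1/2-\epsilon$ with probability at least $1/2$, in time quasi-polynomial in $n/\epsilon$. Then every problem in NP has a randomized quasi-polynomial time algorithm.*

**Proof:** It is NP-complete to decide whether $\{1,\ldots,n\}$ can be two-coloured so that no triple in a given nonempty family is monochromatic [19]. Let $S^+$ consist of the points $\pm(e_i+e_j+e_l)$ for the given triples, and let $S^-=\{3e_1,\ldots,3e_n\}$.

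A valid colouring $w\in\{-1,1\}^n$, with thresholds $-2$ and $2$, gives a $2$-MTF that equals $1$ on $S^+$ and differs from $1$ on $S^-$. Conversely, take any such $2$-MTF, with weight vector $w$, and let $\rho=\max_{x\in S^+}|\langle w,x\rangle|$. By the symmetry of $S^+$, its middle interval contains $[-\rho,\rho]$. So $3|w_i|>\rho$ for all $i$, and the signs of the $w_i$ form a valid colouring.

Take $x$ uniform on the $N$ points of $S^+\cup S^-$. Give the labels $0,1,2$ probabilities $(1/4,1/2,1/4)$ on $S^+$ and $(1/2,0,1/2)$ on $S^-$. If a valid colouring exists, this distribution is $1/2$-reliable for a $2$-MTF. Any hypothesis of accuracy at least $1/2-1/(8N)$ equals $1$ throughout $S^+$ and nowhere on $S^-$. The supposed algorithm therefore finds a valid colouring, which can be checked. $\square$

### 5.3 Some open questions

For fixed $\alpha$, Theorem 5.1 is superpolynomial only when $\epsilon$ tends to zero, whereas our algorithm is quasi-polynomial even for constant $\epsilon$.

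**Question:** For fixed $\alpha<1/2$, $c$ and $\epsilon$, can accuracy $\alpha-\epsilon$ be attained in time polynomial in $n$, $b$ and $q$?

We used the fact that the hyperplanes are parallel to reduce the construction of the weight to one variable. An extension to two arbitrary hyperplanes would include learning an intersection of two halfspaces without noise. The fastest algorithm we know for that problem takes time $2^{\tilde O(\sqrt n)}$ [1].

**Question:** For which other arrangements of hyperplanes does Theorem 4.1 hold?
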